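# From Network Safety Certificates to Sharp Bounds on the Number of Unsafe Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of control sub-barrier certificates, composed under a small-gain condition, guarantees that the subsystems of a network are never *all* unsafe at the *same* time. We ask how many of them can become unsafe during one run. Let $R$ be the total initial level divided by the smallest gap between a local unsafe level and the corresponding initial level, and let $\kappa$ be the largest local decay rate divided by the decay rate of the network. For $R\ge10$ and $\kappa\ge4$, we show that the worst case over networks of any size and any fixed directed topology is
$$\Theta\big(R^2\ln(1+\sqrt\kappa/R)\big).$$
Standard estimates for positive systems give $R(\kappa-1)$, so the dependence on $\kappa$ falls from linear to logarithmic. The upper bound follows from a dimension-free maximal inequality for compartmental systems that requires no symmetry or reversibility. The lower bound is attained by networks of Duffing oscillators with polynomial controllers of sufficiently high degree. Their certificates satisfy the single-trajectory data-driven conditions of Akbarzadeh, Samari, Nejati, and Lavaei when the noise is sufficiently small. We also find the exact leading constant as $R\to\infty$ with $\kappa$ fixed.

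**Index Terms.** Safety certificates, large-scale networks, compositional techniques, maximal inequalities

## I. Introduction

Barrier certificates [2] establish safety over an infinite horizon without computing reachable sets. For large networks they are built compositionally: each subsystem receives a control sub-barrier certificate (CSBC), and a small-gain condition makes their sum a certificate for the network. Akbarzadeh, Samari, Nejati, and Lavaei [1] carry this out for unknown polynomial subsystems, using one noisy trajectory of each, and certify networks with up to 2000 components.

The unsafe set of the network in [1] is the *product* of the local unsafe sets. The certificate therefore excludes simultaneous failure of all components, and more generally it limits how many can be unsafe at one instant. An operator also needs to know how many components are damaged by the end of a run. A disturbance may travel through the network and push one subsystem after another into its unsafe set while the network certificate keeps decreasing.

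**Main Obstacles.** Several methods prove that *no* subsystem fails, including small-gain theorems for input-to-state safety [3], [4] and max-separable Lyapunov functions [5]. They need the local safe sets to be compatible with the gains, which the sum condition of [1] does not require. For one known gain matrix, one can integrate a comparison system. This does not tell us what the compositional condition itself guarantees.

A bound valid for every topology comes from estimating the peak of each component by its total inflow, as in the $L_1$ analysis of positive systems and flow networks [6], [7, Prop. 3]. It allows $R(\kappa-1)$ failures. For comparison systems with switching topology, linear growth in $\kappa$ does occur (cf. Remark 2), so a better rate must use time invariance.

The question amounts to a maximal inequality for a sub-Markov semigroup. The maximal ergodic theorem [8] controls time averages rather than peaks. Norris, Peres, and Zhai [9, Prop. 1.5] bound the sum of the maximal transition probabilities of a *reversible* chain in terms of its stationary distribution. The recent inequality of [10] needs no reversibility, but it bounds the gain of a single state, through a relative entropy and a first-entry probability. Gain matrices of directed networks need not be reversible, and a certificate does not control their stationary distributions.

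**Contributions.** Let $K(R,\kappa)$ be the largest number of subsystems that can become unsafe along one solution of a certified network with fixed topology. We prove that
$$\tfrac1{100}R^2\ln\Big(1+\frac{\sqrt\kappa}R\Big)\le K(R,\kappa)\le6R^2\ln\Big(1+\frac{\sqrt\kappa}R\Big),$$
where the lower bound assumes $R\ge10$ and $\kappa\ge4$. The main step bounds the sum of the *squared* overshoots of all CSBCs by $\frac2\pi\gamma^2\ln\kappa$, where $\gamma$ is the total initial level. The constant $2/\pi$ is within a factor of two of the best possible. To our knowledge, this inequality is new for continuous-time Markov chains as well.

The proof compares a solution with a time shift of itself through their $2\times2$ minors. Such minors are classical in the theory of compound matrices [11] and of coincidence probabilities [12]. We use their dissipation to control the Wronskians of all coordinates, and then recover the peaks by Gaussian smoothing. Our extremal networks imitate pure-birth chains, whose square-root behavior at equal rates also appears in [9, Claim 4.1].

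## II. System Description

### A. Notation

Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $a_+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or induced 2-norm, and $\dagger$ the pseudoinverse. A square matrix is *compartmental* if its off-diagonal entries are nonnegative and its column sums are nonpositive.

We write $\varphi_s(t)=(2\pi s)^{-1/2}e^{-t^2/(2s)}$. For $k\ge1$, let $p_k(t)=e^{-t}t^k/k!$ for $t\ge0$ and $p_k(t)=0$ for $t<0$. Stirling's formula gives
$$\max_tp_k(t)=k^ke^{-k}/k!\le(2\pi k)^{-1/2}.\tag{1}$$
For $\kappa\ge1$, define
$$\Lambda(\kappa):=\sum_{k\ge1}\frac{k^ke^{-k}}{k!}\Big(1-\frac1\kappa\Big)^k\le\int_0^\infty\frac{e^{-u/\kappa}}{\sqrt{2\pi u}}\,du=\sqrt{\kappa/2}.\tag{2}$$

### B. Subsystems and Sub-Barrier Certificates

As in [1], consider $\mathcal Q$ subsystems
$$\dot x_i=A_i\mathcal M_i(x_i)+B_i\nu_i+D_iw_i,$$
where $\mathcal M_i(x_i)=\Upsilon_i(x_i)x_i$ is a vector of monomials and $\Upsilon_i$ is a polynomial matrix. The internal input $w_i$ stacks the states $x_j$ with $j\to i$ in a fixed directed graph without self-loops. Subsystem $i$ has a state set $X_i$, initial and unsafe sets $X_{0_i},X_{u_i}\subseteq X_i$, and a locally Lipschitz controller $\nu_i(x_i)$.

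**Definition 1 ([1]).** A $C^1$ function $\mathbb B_i$ is a CSBC, with constants $\phi_i,\gamma_i,\beta_i,\varepsilon_i>0$ and $\rho_i\ge0$, if
$$\mathbb B_i\ge\phi_i\|x_i\|^2\ \text{ on }X_i,\qquad\mathbb B_i\le\gamma_i\ \text{ on }X_{0_i},\qquad\mathbb B_i\ge\beta_i\ \text{ on }X_{u_i},$$
and its closed-loop Lie derivative satisfies, for all $x_i\in X_i$ and all admissible $w_i$,
$$\mathcal L\mathbb B_i\le-\varepsilon_i\mathbb B_i+\rho_i\|w_i\|^2.\tag{3}$$

In [1], condition (3) is obtained from data. Let $\mathcal U_i$, $\mathcal N_i$, $\mathcal W_i$, and $\mathcal X_i^1$ collect samples of $\nu_i$, $\mathcal M_i(x_i)$, $w_i$, and the noisy derivative along one trajectory. Then
$$\mathcal Z_i:=\mathcal X_i^1-D_i\mathcal W_i=A_i\mathcal N_i+B_i\mathcal U_i+\Gamma_i,$$
where the noise satisfies $\Gamma_i\Gamma_i^\top\preceq\Xi_i\Xi_i^\top$. One seeks $P_i\succ0$, a polynomial matrix $\mathcal H_i$, and scalars $\mu_i,\eta_i>0$ such that, on $X_i$,
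$$\begin{aligned}&\mathcal N_i\mathcal H_i=\Upsilon_iP_i^{-1},\\&\varepsilon_iP_i^{-1}+\mathcal Z_i\mathcal H_i+\mathcal H_i^\top\mathcal Z_i^\top+\mu_i\Xi_i\Xi_i^\top+\mu_i^{-1}\mathcal H_i^\top\mathcal H_i+\eta_iI\preceq0.\end{aligned}\tag{4}$$
The second line is the Schur complement of the matrix condition in [1], where $\eta_i$ is called $\pi_i$. Under (4), inequality (3) holds with $\mathbb B_i=x_i^\top P_ix_i$, $\nu_i=\mathcal U_i\mathcal H_iP_ix_i$, and $\rho_i=\|D_i\|^2/\eta_i$. Our upper bounds use only Definition 1, while our examples also satisfy (4).

### C. Certified Networks

Define the gain matrix $M$ by $M_{ii}=-\varepsilon_i$, by $M_{ij}=\rho_i/\phi_j$ if $j\to i$, and by $M_{ij}=0$ otherwise. Put
$$\boldsymbol\gamma=[\gamma_1;\dots;\gamma_{\mathcal Q}],\qquad\gamma=\sum_i\gamma_i,\qquad\bar\varepsilon=\max_i\varepsilon_i,\qquad\varepsilon=-\max_j(\mathbf 1^\top M)_j.$$

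**Definition 2.** A network is *certified* if every subsystem has a CSBC with $\beta_i>\gamma_i$, and $\varepsilon>0$. It is *of type* $(R,\kappa)$ if, in addition,
$$\gamma\le R\min_i(\beta_i-\gamma_i),\qquad\bar\varepsilon\le\kappa\,\varepsilon.$$

The inequality $\varepsilon>0$ is the small-gain condition of [1]. That paper requires only $\sum_i\beta_i>\sum_i\gamma_i$, but $\beta_i>\gamma_i$ holds in all its benchmarks.

Solutions start in $\prod_iX_{0_i}$ and are followed for as long as they remain in $\prod_iX_i$, where the certificates are valid. Along a solution, Definition 1 gives $\frac d{dt}\mathbb B_i\le\sum_jM_{ij}\mathbb B_j$. Since $e^{tM}$ has nonnegative entries,
$$\mathbb B_i(x_i(t))\le(e^{tM}\boldsymbol\gamma)_i.\tag{5}$$
In particular $\sum_i\mathbb B_i\le\gamma e^{-\varepsilon t}$, so at most $R$ subsystems are unsafe at any one instant. We say that subsystem $i$ *fails* if $x_i(t)\in X_{u_i}$ for some $t\ge0$.

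> **Problem Formulation:** Determine $K(R,\kappa)$, the largest number of subsystems that fail along one solution, over all certified networks of type $(R,\kappa)$, with no restriction on their size or on their fixed topology.

## III. Compositional Bounds on the Number of Failures

### A. Wronskians and Peaks

The first lemma bounds the Wronskians of two solutions of a compartmental system, summed over all coordinates and all times.

**Lemma 1.** *Let $G$ be compartmental, and let $\dot u=Gu$ and $\dot v=Gv$. Then*
$$\int_0^\infty\sum_j|\dot u_jv_j-u_j\dot v_j|\,dt\le\sum_{i<j}|u_i(0)v_j(0)-u_j(0)v_i(0)|.$$

*Proof.* Put $z_{ij}=u_iv_j-u_jv_i$ and $Z=\sum_{i<j}|z_{ij}|$. We have $\dot z_{ij}=\sum_kG_{ik}z_{kj}+\sum_kG_{jk}z_{ik}$. The off-diagonal entries of $G$ are nonnegative, so for almost every $t$,
$$\frac d{dt}|z_{ij}|\le\sum_kG_{ik}|z_{kj}|+\sum_kG_{jk}|z_{ik}|.$$
Sum over the ordered pairs $i\ne j$ and divide by two. The column condition gives $\sum_{i\ne j}G_{ik}\le-G_{jk}$, and $z_{jj}=0$. Hence
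$$\dot Z\le\sum_j\sum_{k\ne j}|z_{kj}|\sum_{i\ne j}G_{ik}\le-\sum_j\sum_{k\ne j}G_{jk}|z_{kj}|.$$
On the other hand, $\dot u_jv_j-u_j\dot v_j=\sum_{k\ne j}G_{jk}z_{kj}$. Thus $\dot Z\le-\sum_j|\dot u_jv_j-u_j\dot v_j|$. Integrating and using $Z\ge0$ proves the claim. ∎

The second lemma bounds the peak of a scalar function by its Wronskians with its own translates.

**Lemma 2.** *Let $f:\mathbb R\to[0,\infty)$ be Lipschitz, with $f$ and $f'$ integrable. Define*
$$\omega(\sigma)=\int_{\mathbb R}|f'(t)f(t+\sigma)-f(t)f'(t+\sigma)|\,dt,\qquad m(s)=\max_t\,(f*\varphi_s)(t),$$
*with $m(0)=\max f$ and $m(\infty)=0$. For $0\le s_1\le s_2\le\infty$,*
$$m(s_1)^2-m(s_2)^2\le\frac2\pi\int_0^\infty\omega(\sigma)\,\frac{e^{-\sigma^2/(4s_2)}-e^{-\sigma^2/(4s_1)}}{\sigma}\,d\sigma,\tag{6}$$
*where the exponential is read as $0$ at $s=0$ and as $1$ at $s=\infty$.*

*Proof.* For $s>0$, the function $f_s=f*\varphi_s$ is smooth, vanishes at infinity, and satisfies $\partial_sf_s=\frac12f_s''$. This derivative is bounded, locally uniformly in $s$, so $m$ is locally Lipschitz on $(0,\infty)$.

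Let $m$ be differentiable at $s$, and let $c$ maximize $f_s$. The nonnegative function $\tilde s\mapsto m(\tilde s)-f_{\tilde s}(c)$ vanishes at $s$, so $m'(s)=\frac12f_s''(c)$. Since $f_s'(c)=0$,
$$-(m^2)'(s)=f_s'(c)^2-f_s(c)f_s''(c).$$
Write $(f_s')^2=(f'*\varphi_s)(f*\varphi_s')$ and $f_sf_s''=(f*\varphi_s)(f'*\varphi_s')$. With $W(t,u)=f'(t)f(u)-f(t)f'(u)$, this gives
$$\begin{aligned}-(m^2)'(s)&=\iint W(t,u)\,\frac{u-c}s\,\varphi_s(c-t)\varphi_s(c-u)\,dt\,du\\&=\iint_{t<u}W(t,u)\,\frac{u-t}s\,\varphi_s(c-t)\varphi_s(c-u)\,dt\,du,\end{aligned}$$
where the second equality uses the antisymmetry of $W$. Since $(c-t)^2+(c-u)^2\ge(u-t)^2/2$, we obtain
$$-(m^2)'(s)\le\int_0^\infty\omega(\sigma)\,\frac{\sigma}{2\pi s^2}\,e^{-\sigma^2/(4s)}\,d\sigma.$$
Integration in $s$ proves (6) for $0<s_1\le s_2<\infty$. The endpoint cases follow because $f_s\to f$ uniformly as $s\to0$ and $f_s\to0$ uniformly as $s\to\infty$. ∎

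### B. Maximal Inequalities for CSBCs

We apply the two lemmas to the *overshoots* $o_i=\sup_t\big(\mathbb B_i(x_i(t))-\gamma_i\big)_+$. Different subsystems may peak at different times.

**Theorem 1.** *Along every solution of a certified network with $\bar\varepsilon\le\kappa\varepsilon$,*
$$\sum_io_i\le\gamma\,\Lambda(\kappa),\tag{7}$$
$$\sum_io_i^2\le\frac2\pi\,\gamma^2\ln\kappa.\tag{8}$$
*Moreover, for every set $F$ of $r$ subsystems with $1\le r\le\kappa$,*
$$\sum_{i\in F}o_i\le\gamma\sqrt r\,\Big(2.2+\sqrt{\tfrac2\pi\ln(\kappa/r)}\Big).\tag{9}$$

*Proof.* Rescale time and the certificates so that $\bar\varepsilon=\gamma=1$. The matrix $S=M+I$ is nonnegative, with column sums at most $\theta=1-1/\kappa$. For $t\ge0$ set
$$g(t)=e^{tM}\boldsymbol\gamma-e^{-t}\boldsymbol\gamma=\sum_{k\ge1}p_k(t)\,S^k\boldsymbol\gamma,\tag{10}$$
and let $g(t)=0$ for $t<0$. By (5), $o_i\le\max g_i$. Also,
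$$\mathbf 1^\top S^k\boldsymbol\gamma\le\theta^k,\qquad\sum_ig_i(t)\le e^{-t/\kappa}-e^{-t}\quad(t\ge0).\tag{11}$$
Maximizing each term of (10) separately and summing over $i$ proves (7).

Each $g_i$ satisfies the hypotheses of Lemma 2. Let $\omega_i$ and $m_i$ be the associated functions. For $t\ge0$, the vector $u(t)=[e^{-t};g(t)]$ solves $\dot u=Gu$ with the compartmental matrix
$$G=\begin{bmatrix}-1&0\\S\boldsymbol\gamma&M\end{bmatrix}.$$
Since $G$ is constant, $v(t)=u(t+\sigma)$ is another solution for every $\sigma>0$. As $u(0)=[1;0;\dots;0]$, Lemma 1 and (11) give
$$\sum_i\omega_i(\sigma)\le\sum_ig_i(\sigma)\le e^{-\sigma/\kappa}-e^{-\sigma}.\tag{12}$$
Apply (6) with $s_1=0$ and $s_2=\infty$. Frullani's integral yields
$$\sum_i(\max g_i)^2\le\frac2\pi\int_0^\infty\frac{e^{-\sigma/\kappa}-e^{-\sigma}}\sigma\,d\sigma=\frac2\pi\ln\kappa,$$
which proves (8).

For (9), take $s_1=r$ and $s_2=\kappa^2/r\ge s_1$. We treat three ranges of scales.

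*Small scales.* For $k\ge3$ the function $p_k$ is $C^2$, and for $t>0$,
$$p_k''=\Big[\Big(\frac kt-1\Big)^2-\frac k{t^2}\Big]p_k\ge-\frac{p_{k-2}}{k-1}\ge-\frac{(k-2)^{-3/2}}{\sqrt{2\pi}}.$$
Taylor's formula therefore gives $p_k-p_k*\varphi_r\le\frac r2(2\pi)^{-1/2}(k-2)^{-3/2}$. We use this for $k>r+2$, and (1) for $k\le r+2$. By (10) and (11),
$$\sum_i\big(m_i(0)-m_i(s_1)\big)_+\le\frac1{\sqrt{2\pi}}\Big(\sum_{k\le r+2}k^{-1/2}+\frac r2\sum_{j>r}j^{-3/2}\Big)\le\frac{2\sqrt3+1}{\sqrt{2\pi}}\sqrt r.$$

*Intermediate scales.* Let $E_i\ge0$ be the right side of (6) for $g_i$, so that $m_i(s_1)\le m_i(s_2)+\sqrt{E_i}$. By (12), $\sum_i\omega_i\le1$. Frullani's integral in the variable $\sigma^2$ then gives $\sum_iE_i\le\frac1\pi\ln(s_2/s_1)$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in F}\big(m_i(s_1)-m_i(s_2)\big)\le\sqrt{\tfrac2\pi\,r\ln(\kappa/r)}.$$

*Large scales.* By (11), $\sum_i\int g_i\le\kappa$. Hence
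$$\sum_im_i(s_2)\le\kappa/\sqrt{2\pi s_2}=\sqrt{r/(2\pi)}.$$

Adding the three estimates and using $(2\sqrt3+2)/\sqrt{2\pi}<2.2$ proves (9). ∎

**Remark 1.** The proof uses only the matrix $M$ and a vector $\boldsymbol\gamma\ge0$. Consider any time-homogeneous continuous-time Markov chain on a finite set, with exit rates at most $q$ and transition probabilities $\mathsf P_t$. Killing it at rate $1/T$ and applying the proof of (8) gives
$$\sum_{y\ne x}\ \sup_{t\le T}\mathsf P_t(x,y)^2\le\frac{2e^2}\pi\ln(1+qT).$$
No such bound holds in discrete time, where a deterministic shift makes the left side equal to $T$.

**Remark 2.** The comparison system obeys no such bound when its topology switches. Give many nodes the rate $\kappa$, and group them in pairs. Divide time into rounds of length $2/(\kappa-1)$. In round $l$, the members of pair $l$ feed each other and every other node feeds one of them, all with gain $\kappa-1$. The total level is $\gamma e^{-t}$, and the share outside the active pair shrinks by the factor $e^{-2}$ during the round. By time $1$, at least $\lfloor(\kappa-1)/2\rfloor$ different nodes have thus reached the level $\frac12(1-e^{-2})e^{-1}\gamma>\gamma/7$.

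### C. Counting Failures

A failing subsystem has $o_i\ge\beta_i-\gamma_i$. Theorem 1 therefore provides a compositional test: *fewer than $r$ subsystems fail if the $r$ smallest gaps $\beta_i-\gamma_i$, inserted in place of the overshoots, violate (7), (8), or, when $r\le\kappa$, (9).* The test uses only constants already computed in [1]. It leads to the following bounds.

**Theorem 2.** *For all $R>0$ and $\kappa\ge1$,*
$$K(R,\kappa)\le\min\Big\{R\,\Lambda(\kappa),\ \ \frac2\pi R^2\ln\kappa,\ \ 6R^2\ln\Big(1+\frac{\sqrt\kappa}R\Big)\Big\}.$$

*Proof.* Suppose that $r$ subsystems fail. Each has $o_i\ge\gamma/R$, so (7) and (8) give the first two bounds.

Put $\zeta=\sqrt\kappa/R$. The first bound and (2) give $r\le R^2\zeta/\sqrt2=\kappa/(\sqrt2\,\zeta)$. If $\zeta\le20$, then $\zeta\le(20/\ln21)\ln(1+\zeta)$, and the third bound follows.

If $\zeta>20$, then $r\le\kappa$ and $\ln(1+\zeta)>3$. We may assume $r>R^2$, so that $\kappa/r<\zeta^2$. Applying (9) to the failing subsystems yields
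$$r\le R^2\Big(2.2+\sqrt{\tfrac4\pi\ln\zeta}\Big)^2\le\Big(\frac{2.2}{\sqrt3}+\frac2{\sqrt\pi}\Big)^2R^2\ln(1+\zeta)<6R^2\ln(1+\zeta).\qquad∎$$

## IV. Data-Driven Networks Attaining the Bounds

A lower bound for the comparison system (5) is not enough, since (4) rests on Young's inequality, which is usually strict along solutions. We first show that some controllers permitted by (4) follow the comparison system arbitrarily closely.

### A. Realization by Duffing Oscillators

We use the Duffing subsystem of [1], with $x_i=[y_i;z_i]$ and an adjustable coupling weight:
$$\dot y_i=z_i+\nu_{i_1},\qquad\dot z_i=2y_i-0.5z_i-0.01y_i^3+\alpha_i\sum_{j\to i}y_j+\nu_{i_2}.\tag{13}$$
The oscillators form layers $0,\dots,L$ of sizes $q_0,\dots,q_L$. Every member of layer $k-1$ feeds every member of layer $k$.

**Lemma 3.** *Fix $L\ge1$, sizes $q_k\ge1$, rates $a_k\ge1$, and levels $0<\gamma_\circ<\beta_\circ$. Let*
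$$\dot Y_k=-a_kY_k+(a_{k-1}-1)Y_{k-1},\qquad Y_k(0)=q_k\gamma_\circ,\tag{14}$$
*with the last term absent for $k=0$. There is a certified layered network of subsystems (13), with polynomial controllers, that has the following properties.*

1. *All subsystems have the same quadratic CSBC, the same sets $X_i,X_{0_i},X_{u_i}$, and the levels $\gamma_\circ,\beta_\circ$. Layer $k$ has $\varepsilon_i=a_k$, and $\varepsilon=1$.*
2. *Along one solution, every subsystem fails in every layer with $\max_tY_k(t)>q_k\beta_\circ$.*
3. *The certificates and controllers arise from a solution of (4) for a suitable single trajectory, for every sufficiently small noise bound and all noise obeying it.*

*Proof.* *Certificates.* Choose $\lambda\ge1$ and a polynomial $\psi$, both to be fixed below. Put $P=\mathrm{diag}(1,\lambda^2)$ and, for $x=[y;z]$,
$$C_k(x)=-\frac12\Big(a_k+\frac1\lambda\Big)I-\frac1{2\lambda}P+\frac\lambda2\,z\,\psi(y)\begin{bmatrix}0&1\\-1&0\end{bmatrix}P.$$
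The last term cancels in the symmetrization
$$C_kP^{-1}+P^{-1}C_k^\top=-(a_k+\lambda^{-1})P^{-1}-\lambda^{-1}I.\tag{15}$$
In layer $k$, take $\nu_i=(C_k(x_i)-A_i\Upsilon_i(x_i))x_i$, so that $\dot x_i=C_k(x_i)x_i+D_iw_i$. For $k\ge1$, set
$$\alpha_i=\sqrt{\frac{a_{k-1}-1}{\lambda q_{k-1}q_k}},\qquad\text{so that}\qquad\lambda\|D_i\|^2=\lambda q_{k-1}\alpha_i^2=\frac{a_{k-1}-1}{q_k}.$$
By (15) and Young's inequality, $\mathbb B_i=x_i^\top Px_i$ satisfies (3) everywhere, with $\phi_i=1$, $\varepsilon_i=a_k$, and $\rho_i=(a_{k-1}-1)/q_k$. In layer $0$ we have $\rho_i=0$. The column sums of $M$ equal $-1$ in layers $0,\dots,L-1$ and $-a_L$ in layer $L$. Hence $\varepsilon=1$.

Take $X_{0_i}=\{\mathbb B_i\le\gamma_\circ\}$, $X_i=\{\mathbb B_i\le\gamma+\beta_\circ\}$, and $X_{u_i}=X_i\cap\{\mathbb B_i\ge\beta_\circ\}$. Solutions remain in $\prod_iX_i$ because $\sum_i\mathbb B_i\le\gamma$. This proves property 1.

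*The failing solution.* Start every subsystem at $[\sqrt{\gamma_\circ};0]$. By symmetry, the members of layer $k$ share one state $[y_k;z_k]$. Put $\xi_k=\lambda^{3/2}z_k$ and $c_k=\sqrt{(a_{k-1}-1)q_{k-1}/q_k}$.

For the moment, replace $\psi(y)$ by $1/y$. The equations become
$$\frac d{dt}y_k^2=-\Big(a_k+\frac2\lambda\Big)y_k^2+\xi_k^2,\qquad\dot\xi_k=-\Big(\lambda+\frac{a_k}2+\frac1{2\lambda}\Big)\xi_k+\lambda c_ky_{k-1},$$
with $\xi_0\equiv0$. Solving them layer by layer gives a global solution with $y_k>0$.

We claim that $q_ky_k^2\to Y_k$ uniformly on each interval $[0,T]$ as $\lambda\to\infty$. This is clear for $k=0$. Suppose it holds for $k-1$. Variation of constants shows that $\xi_k$ is bounded uniformly in $\lambda$ and converges pointwise on $(0,T]$ to $c_k\sqrt{Y_{k-1}/q_{k-1}}$. Thus $q_k\xi_k^2\to(a_{k-1}-1)Y_{k-1}$ in $L^1[0,T]$, and the first equation gives the claim for $k$.

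Fix $T$, and then $\lambda$, so large that $\max_{[0,T]}y_k^2>\beta_\circ$ in every layer named in property 2. On $[0,T]$, all the $y_k$ lie in the interior of a compact interval $J\subset(0,\infty)$. By Weierstrass' theorem, we can choose a polynomial $\psi$ arbitrarily close to $1/y$ on $J$. Continuous dependence on the vector field preserves the strict inequalities. Since $\mathbb B_i\ge y_i^2$, property 2 follows.

*Data.* The inputs and the dictionary monomials are linearly independent functions of $(x_i,\nu_i)$. There are therefore finitely many sample values for which $[\mathcal U_i;\mathcal N_i]$ has full row rank. The network is fully actuated, so one trajectory interpolates these values for all subsystems. For $i$ in layer $k$, set $P_i=P$, $\eta_i=1/\lambda$, and
$$\mathcal H_i=\begin{bmatrix}\mathcal U_i\\\mathcal N_i\end{bmatrix}^\dagger\begin{bmatrix}C_k-A_i\Upsilon_i\\\Upsilon_i\end{bmatrix}P^{-1}.$$
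This satisfies the equality in (4) and reproduces our controller and our value of $\rho_i$. Moreover, $\mathcal Z_i\mathcal H_i=C_kP^{-1}+\Gamma_i\mathcal H_i$. By (15), the left side of the inequality in (4) equals
$$-\lambda^{-1}P^{-1}+\mu_i^{-1}\mathcal H_i^\top\mathcal H_i+\Gamma_i\mathcal H_i+\mathcal H_i^\top\Gamma_i^\top+\mu_i\Xi_i\Xi_i^\top.$$
The set $X_i$ is compact and $\|\Gamma_i\|\le\|\Xi_i\|$. This matrix is therefore negative definite on $X_i$ once we take $\mu_i$ large and then $\|\Xi_i\|$ small. ∎

### B. Matching Lower Bounds

It remains to choose the sizes and rates of the layers. Equal rates attain the first bound of Theorem 2. The logarithm comes from rates that decrease geometrically, so that the disturbance slows down as it spreads out in time.

**Theorem 3.** *The following hold, and all lower bounds are attained by networks from Lemma 3.*

(i) *For $R\ge10$ and $\kappa\ge4$, $\ K(R,\kappa)\ge\frac1{100}R^2\ln(1+\sqrt\kappa/R)$.*

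(ii) *For every $\kappa>1$, $\ \lim_{R\to\infty}K(R,\kappa)/R=\Lambda(\kappa)$.*

(iii) $\displaystyle\liminf_{R\to\infty}\ \liminf_{\kappa\to\infty}\frac{K(R,\kappa)}{R^2\ln\kappa}\ge\frac1\pi.$

*Proof.* Choose rates $a_k\in[1,\kappa]$ and put $\tau_k=1/a_k$. Let $f_k$ be the density of a sum of independent exponential variables with means $\tau_0,\dots,\tau_k$. Keeping only the contribution of $Y_0(0)$ in (14) gives
$$Y_k\ge q_0\gamma_\circ\Psi_k,\qquad\Psi_k:=\tau_kf_k\prod_{j<k}(1-\tau_j).$$
Set $\gamma_\circ=R/\mathcal Q$ and $\beta_\circ=\gamma_\circ+1$, where $\mathcal Q=\sum_kq_k$. The network of Lemma 3 is then of type $(R,\kappa)$. As $q_0\to\infty$ with the other sizes fixed, $q_0\gamma_\circ\to R$ and $\beta_\circ\to1$. For large $q_0$, an entire layer $k\ge1$ therefore fails whenever
$$q_k<R\max\Psi_k.\tag{16}$$

*Proof of (ii).* Take $a_k=\kappa$, so that $\Psi_k(t)=(1-1/\kappa)^kp_k(\kappa t)$. For fixed $L$ and large $R$, let $q_k$ be the largest integer satisfying (16), for $1\le k\le L$. Then $\liminf_{R\to\infty}K/R$ is at least the sum of the first $L$ terms of (2). Let $L\to\infty$ and combine this with Theorem 2.

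*Geometric rates.* For the other two parts, let $\kappa\ge4$, $\ell\ge2$, and $0<\delta\le\frac12$. Take
$$\tau_k=e^{k/\ell}/\kappa,\qquad L=\lfloor\ell\ln(1+\delta\kappa/\ell)\rfloor.$$
Then $\tau_L\le1/\kappa+\delta/\ell<1$, so the rates are admissible. Also $\sum_{j<L}\tau_j\le(\ell/\kappa)(e^{L/\ell}-1)\le\delta$. The variance of $f_k$ is
$$V_k=\sum_{j\le k}\tau_j^2\le\frac{\tau_k^2}{1-e^{-2/\ell}}\le\tau_k^2\,(1+\ell/2).$$
Consequently, for $k\le L$,
$$\max\Psi_k\ge\frac{(1-\delta)\sqrt{V_k}\,\max f_k}{\sqrt{1+\ell/2}}.\tag{17}$$

*Proof of (i).* Among densities with a given upper bound, the uniform density has the least variance. Hence $\sqrt{V_k}\max f_k\ge1/\sqrt{12}$. With $\delta=\frac12$, inequality (17) gives $\max\Psi_k\ge1/\sqrt{48\ell}>1/(7\sqrt\ell)$. Choose
$$\ell=\min\{R^2/49,\ \kappa/2\}\ge2,\qquad q_1=\dots=q_L=q:=\lfloor R/(7\sqrt\ell)\rfloor.$$
Then $q\ge1$ and $L\ge1$, and by (16) at least $qL$ subsystems fail. Put $\zeta=\sqrt\kappa/R$, and recall that $\lfloor u\rfloor\ge u/2$ for $u\ge1$.

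If $\ell=\kappa/2$, then
$$qL\ge\frac{\ln2}{28\sqrt2}\,R^2\zeta\ge\frac1{100}R^2\ln(1+\zeta).$$
If $\ell=R^2/49$, then $q=1$ and $\kappa/(2\ell)=24.5\,\zeta^2\ge1$. This forces $24.5\,\zeta^2\ge\zeta$, so $L\ge\frac1{98}R^2\ln(1+\zeta)$.

*Proof of (iii).* For $k\ge\ell$ we have $V_k\ge\ell e^{-2}\tau_k^2$, and hence
$$V_k^{-3/2}\sum_{j\le k}\tau_j^3\le\tau_k/\sqrt{V_k}\le e/\sqrt\ell.$$
By the Berry–Esseen theorem [13, Ch. XVI], the standardized distribution function of $f_k$ differs from the normal one by at most an absolute constant times this quantity. Average the standardized density over an interval of length $\ell^{-1/4}$ around zero. This shows that $\sqrt{V_k}\max f_k\ge(1-\delta)/\sqrt{2\pi}$ for all $k\ge\ell$, once $\ell$ is large in terms of $\delta$. By (17),
$$\max\Psi_k\ge(1-\delta)^2/\sqrt{\pi(\ell+2)},\qquad\ell\le k\le L.$$
Take $\ell=(1-\delta)^5R^2/\pi$ and $q_k=1$ for $k\ge1$. For $R$ large in terms of $\delta$, condition (16) holds for $\ell\le k\le L$, so $K\ge L-\ell$. Since $L/\ln\kappa\to\ell$ as $\kappa\to\infty$ and $\delta$ is arbitrary, (iii) follows. ∎

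**Remark 3.** Part (ii) shows that the constant in (7) is optimal for every $\kappa>1$, even when all subsystems have the same levels and the same decay rate. Part (iii) shows that $2/\pi$ in (8) cannot be replaced by any constant below $1/\pi$. The examples describe what the conditions (4) permit. We do not claim that a particular solver returns these controllers.

## V. Case Study: Three Classes of Networks

### A. Homogeneous Benchmarks

If $M\boldsymbol\gamma\le0$, then $e^{tM}\boldsymbol\gamma\le\boldsymbol\gamma$, and no subsystem fails. When all subsystems have the same constants, this follows from $\varepsilon>0$ provided that the largest in-degree does not exceed the largest out-degree. Every homogeneous benchmark of [1] has this property, so none of its subsystems fails.

The constants alone guarantee less. For the fully connected Lorenz network, [1] reports $\mathcal Q=1000$, $\gamma_i=478.71$, $\beta_i=490.16$, $\varepsilon_i=0.99$, and $\varepsilon=0.98$. For an arbitrary fixed topology with these values, the inequality $\sum_i\mathbb B_i\le\gamma$ allows 976 simultaneous failures, and the inflow bound $R(\kappa-1)$ allows 426 in total. Since $\Lambda(99/98)<0.003744$, Theorem 2 reduces the total to 156.

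### B. A Line with One Survivor

Every certified network has a subsystem that never fails, by the usual max-separable argument [5]. Indeed, $v=-M^{-1}\mathbf 1$ is positive and satisfies $e^{tM}v\le v$. An index $i$ that maximizes $\gamma_i/v_i$ therefore has $(e^{tM}\boldsymbol\gamma)_i\le\gamma_i$ for all $t$.

Without a bound on $\kappa$, a second survivor is not guaranteed. In Lemma 3, take $q_k=1$, $a_k=3^{L-k}$, and $\beta_\circ=1.08\,\gamma_\circ$. This ratio of levels exceeds all those tabulated in [1]. For $k\ge1$, insert $Y_{k-1}\ge\gamma_\circ e^{-3a_kt}$ into (14). With $u=e^{-a_kt}$, we get
$$Y_k(t)\ge\gamma_\circ\Big[u+\frac{3a_k-1}{2a_k}(u-u^3)\Big]\ge\gamma_\circ(2u-u^3).$$
The last expression exceeds $1.088\,\gamma_\circ$ at $u=\sqrt{2/3}$. Thus, for every $\mathcal Q\ge2$, there is a certified line of $\mathcal Q$ Duffing oscillators with identical levels in which exactly $\mathcal Q-1$ fail.

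### C. Networks Close to the Small-Gain Limit

Suppose that the total initial level is five times the smallest gap, and that the network decays $10^4$ times more slowly than its fastest subsystem. Then $R=5$ and $\kappa=10^4$. The inflow bound allows 49,995 failures, and the bound $R\sqrt{\kappa/2}$ allows 353. Inequality (8) limits them to 146, whatever the size of the network.

## VI. Conclusion

We determined how many subsystems can become unsafe under a sum-type compositional safety certificate. For fixed topologies, $R\ge10$, and $\kappa\ge4$, the worst case is of order $R^2\ln(1+\sqrt\kappa/R)$. It is attained within the data-driven framework of [1] at sufficiently small noise. The upper bounds use only constants that the design already provides, so they require no further data or optimization. Two questions remain open: the exact constant in (8), which lies between $1/\pi$ and $2/\pi$, and whether the logarithmic growth persists when the subsystem dimension and the degree of the closed loop are both bounded in advance.

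## References

[1] O. Akbarzadeh, B. Samari, A. Nejati, and A. Lavaei, "From formal methods to data-driven safety certificates of unknown large-scale networks," arXiv:2508.09520, 2025.

[2] S. Prajna and A. Jadbabaie, "Safety verification of hybrid systems using barrier certificates," in *Hybrid Systems: Computation and Control*, 2004.

[3] Z. Lyu, X. Xu, and Y. Hong, "Small-gain theorem for safety verification of interconnected systems," *Automatica*, vol. 139, 2022.

[4] J. Wang, T. Liu, and Z.-P. Jiang, "Input-to-state safety and small-gain theorems for large-scale nonlinear systems," arXiv:2611.13718, 2026.

[5] G. Dirr, H. Ito, A. Rantzer, and B. S. Rüffer, "Separable Lyapunov functions for monotone systems: Constructions and limitations," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 20, 2015.

[6] C. Briat, "Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization," *Int. J. Robust Nonlinear Control*, vol. 23, 2013.

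[7] G. Nilsson and S. Coogan, "The strong integral input-to-state stability property in dynamical flow networks," arXiv:2111.09727, 2021.

[8] N. Dunford and J. T. Schwartz, "Convergence almost everywhere of operator averages," *J. Rational Mech. Anal.*, vol. 5, 1956.

[9] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

[10] "Returns are free: Population gain, relative-entropy loss and first-entry probability in Markov jump processes," arXiv:2612.41518, 2026.

[11] J. S. Muldowney, "Compound matrices and ordinary differential equations," *Rocky Mountain J. Math.*, vol. 20, 1990.

[12] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
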